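\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amssymb,amsfonts,amsmath}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{definition}{Definition}

\def\prob{\mathbb P}
\def\E{\mathbb E}
\def\Z{\mathbb Z}
\def\reals{\mathbb R}
\def\naturals{\mathbb N}
\def\F{{\sf F}}
\def\T{{\sf T}}
\def\En{{\cal E}}
\def\dpl{\partial_+}
\def\dmn{\partial_-}
\def\ve{\varepsilon}

\title{\Large\bf Sparse Graph Counters with No Gap to the Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counter braid stores the sizes of $n$ network flows in a graph of small shared registers. Lu, Montanari and Prabhakar proved that sparse braids achieve every rate strictly above the entropy, for iid flow sizes with at most power-law tails and decreasing digit entropy. The degree of their graphs grows as the gap to the entropy shrinks.

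We show that no gap is needed. For iid flow sizes with at most power-law tails, and any register capacity, braids of bounded out-degree achieve the entropy exactly. At any fixed error probability, their total memory is within a constant number of bits of that of the best fixed-length source code. Under a mild arithmetic condition on the distribution, each packet affects only $O(\log n\log\log n)$ registers. For general iid flow sizes we give a necessary and sufficient condition for reliable braids of finite rate to exist, and show that sparse braids then achieve the entropy exactly. The results concern optimal decoding; we do not give an efficient decoder.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.} A router that counts the packets of every flow must keep its counters in fast memory, which is scarce. Flow sizes are heavy-tailed, so an array of equally wide counters leaves most of this memory unused. Counter braids \cite{LMP,Sigmetrics} let the flows share it. A packet increments a few small registers, and a register that overflows increments a few others. The sizes are reconstructed at the end of the measurement.

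A braid is thus a source code of a very special form, and one would like to know what the form costs. Lu, Montanari and Prabhakar \cite{LMP} considered iid flow sizes with at most power-law tails and decreasing digit entropy. They proved that every rate $r$ larger than the entropy $H$ is achieved by braids with $O(n)$ edges. The constant in $O(n)$ depends on $r-H$. An argument of Gallager \cite{Gallager,SU} shows that this is in general unavoidable when, as in their design, a positive fraction of the registers are fed by flows alone (Proposition~\ref{pr:gallager} below).

\noindent{\bf Braids without a gap.} In this paper we prove that the trade-off between sparsity and rate disappears for a different architecture. For iid sizes with at most power-law tails, a bounded number of edges out of each node suffices for rate exactly $H$. More precisely, at a fixed error probability the whole braid uses only $O(1)$ bits more than an optimal fixed-length code, where the guarantee in \cite{LMP} allows an excess of $\delta n$ bits. No condition on digit entropies is needed, and the registers may be single bits. We also determine all the iid sources that braids can store at a finite rate. For each of them, sparse braids reach rate $H$.

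The construction arranges the registers in long \emph{strands} along which carries are amplified. A strand of $k$ registers of capacity $q$ computes in the cyclic group of order $q^k$. We show that $O(k)$ edges suffice to make every character of this group far from trivial on a constant fraction of the registers on which it is non-trivial. A bounded number of random edges from each flow then hashes the input almost perfectly.

\noindent{\bf Related work.} Message passing decoders for braids are studied in \cite{Sigmetrics} and, with spatial coupling, in \cite{RG}. Other structures combine compression with fast updates \cite{CSW,MM,Blelloch,KPW}, but they are not restricted to the update rule of a braid. In channel coding, Gallager's density bound can be bypassed by adding state nodes that are not transmitted \cite{PSU,HA}. Similarly, pairwise independent hashing has circuits of linear size \cite{IKOS}. Those constructions do not apply here, because every internal node of a braid is a register and is charged to the rate. We do borrow the idea of hidden variables, whose role is played by the overflow counts.

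The length of the optimal code is known from \cite{Strassen,KV}, and random binning attains it up to a constant \cite{CEK}. Our passage from collision probabilities to code length is the same kind of argument. The group attached to a braid is a sandpile group \cite{Dhar}. The separate treatment of close and distant pairs of inputs goes back to \cite{Gallager} and is also used in \cite{LMP}. Section~\ref{sec:tails} adapts Spielman's recursive expander construction \cite{Spielman}.

\section{Counter Braids: Basic definitions}

We use the model of \cite{LMP}. Logarithms written $\log$ are in base $2$, and $\naturals=\{0,1,\dots\}$.

\begin{definition}
A \emph{counter braid} consists of an integer $q\ge2$ and a directed acyclic graph $G=(I,R,E)$. The $n$ nodes in $I$ are \emph{inputs} and have no incoming edges. The $m$ nodes in $R$ are \emph{registers}. The children and parents of a node $u$ are denoted by $\dpl u$ and $\dmn u$.
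\end{definition}

Our graphs have no parallel edges. A packet of flow $i$ increments the registers in $\dpl i$. A register $j$ that reaches $q$ is reset and increments the registers in $\dpl j$. The final content depends only on the vector $x\in\naturals^I$ of flow sizes, as follows.

\begin{definition}
Set $c_i=x_i$ for $i\in I$. For $j\in R$, in topological order, set
\[
s_j=\sum_{u\in\dmn j}c_u,\quad y_j=s_j \bmod q,\quad c_j=\lfloor s_j/q\rfloor .
\]
The \emph{storage function} is $\F(x)=(y_j)_{j\in R}$. Two inputs \emph{collide} if they have the same image under $\F$.
\end{definition}

Unless stated otherwise, $X=(X_1,\dots,X_n)$ has iid entries with law $p$ on $\naturals$ and entropy $H(p)$ bits. The \emph{error probability} of a braid is that of the best estimate of $X$ from $\F(X)$.

\begin{definition}
A sequence of braids with $n=1,2,\dots$ inputs and a common $q$ has \emph{design rate} $\lim (m/n)\log q$. It is \emph{reliable} if its error probability tends to $0$, and \emph{sparse} if $|E|=O(n)$.
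\end{definition}

\subsection{Main results}

We say that $p$ has \emph{at most power-law tails} if $\prob\{X_1\ge x\}=O(x^{-\epsilon})$ for some $\epsilon>0$. Let $b^*(n,\ve)$ be the logarithm of the smallest size of a subset of $\naturals^n$ with probability at least $1-\ve$. No fixed-length code, and hence no braid, has error probability at most $\ve$ with fewer than $b^*(n,\ve)$ bits.

\begin{thm}\label{thm:main}
Let $q\ge2$ and let $p$ have at most power-law tails. There is a constant $D=D(p,q)$ with the following properties.
\begin{itemize}
\item[(a)] There is a reliable sequence of braids of design rate exactly $H(p)$ in which all out-degrees are at most $D$.
\item[(b)] For every $\ve\in(0,1)$ there is $C=C(p,q,\ve)$ such that, for all large $n$, some braid with out-degrees at most $D$ has error probability at most $\ve$ and
\[
m\log q\le b^*(n,\ve)+C .
\]
\item[(c)] Suppose that there is no prime factor $\ell$ of $q$ for which $X_1\bmod\ell$ is almost surely constant. Then the braids in (a) and (b) can be chosen so that only $O(\log n\log\log n)$ registers are reachable from each input.
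\end{itemize}
\end{thm}

Adding idle registers to the braids in (a) gives any rate $r>H(p)$, so (a) contains the main theorem of \cite{LMP}. If $V={\rm Var}(\log p(X_1))>0$, the memory in (b) is
\begin{equation}\label{eq:third}
nH(p)+\sqrt{nV}\,Q^{-1}(\ve)-\tfrac12\log n+O(1),
\end{equation}
where $Q$ is the standard Gaussian tail function.

Bounded out-degree does not mean bounded update time. Under (c), a packet can be processed by visiting the reachable registers once, in order, and passing each carry as one integer of $O(\log n\log\log n)$ bits. Passing the carries one unit at a time may take much longer. The in-degrees of our braids are bounded only on average.

The tail assumption can be replaced by an exact criterion, if we ask only for sparsity and the design rate. Let
\[
\psi(t)=1-\sum_{a=0}^{q^t-1}\max\{p(x):\ x\equiv a \bmod q^t\}
\]
be the least error probability in guessing $X_1$ from its $t$ lowest $q$-ary digits.

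\begin{thm}\label{thm:all}
For any $q\ge2$ and any law $p$ on $\naturals$, the following are equivalent.
\begin{itemize}
\item[(i)] Some reliable sequence of braids, sparse or not, has finite design rate.
\item[(ii)] $H(p)<\infty$ and $t\,\psi(t)\to0$ as $t\to\infty$.
\item[(iii)] $H(p)<\infty$ and some reliable sparse sequence of braids has design rate exactly $H(p)$.
\end{itemize}
\end{thm}

Since $\psi(t)\le\prob\{X_1\ge q^t\}$, condition (ii) holds whenever $\E\log(1+X_1)<\infty$.

Behind Theorem~\ref{thm:main} is a hashing property that involves no source model. For $\gamma\in(0,1]$ and $A\ge1$, put
\[
\T_n=\Big\{x\in\naturals^n:\ \sum_i x_i^\gamma\le An\Big\}.
\]

\begin{thm}\label{thm:hash}
Given $q,\gamma,A$ and $\rho\in(0,1)$, there are constants $D,K$ such that the following holds for all large $n$ and all $m\in[\rho n,n/\rho]$. There is a random braid with $n$ inputs, $m$ registers and out-degrees at most $D$ such that, for all distinct $x,x'\in\T_n$,
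\[
\prob\{\F(x)=\F(x')\}\le Kq^{-m}.
\]
\end{thm}

In particular, suppose a code with $N$ codewords has error probability $\ve$ on an arbitrary random vector $X$, possibly with dependent entries. Then one of these braids has error probability at most $\ve+\prob\{X\notin\T_n\}+KNq^{-m}$.

Finally we record why a first layer of linear size prevents such results. This is Gallager's argument, reproduced in Section~\ref{sec:aux}.

\begin{propo}\label{pr:gallager}
Let $H(p)<\infty$ and $b=|\E e^{2\pi{\rm i}X_1/q}|>0$. Suppose a reliable sequence of design rate $r$ has at most $Dn$ edges, and at least $\beta n$ registers all of whose parents are inputs. Then $r\ge H(p)+\frac\beta4\, b^{4D/\beta}$.
\end{propo}

\section{The architecture}

\subsection{Collisions}

For $z\in\Z^I$, define rational numbers $\zeta_u$ by
\begin{equation}\label{eq:zeta}
\zeta_i=z_i\ \ (i\in I),\qquad q\zeta_j=\sum_{u\in\dmn j}\zeta_u\ \ (j\in R).
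\end{equation}
Call $z$ \emph{invisible} if all the $\zeta_j$ are integers. Let $\Gamma$ be the abelian group with generators $g_j$, $j\in R$, and relations $qg_j=\sum_{l\in\dpl j}g_l$.

\begin{lemma}\label{le:collision}
The group $\Gamma$ has order $q^m$. Inputs $x,x'$ collide if and only if $z=x-x'$ is invisible. A vector $z$ is invisible if and only if
\begin{equation}\label{eq:invisible}
\sum_{i\in I}z_i\sum_{j\in\dpl i}g_j=0\quad\mbox{in }\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
Proceed in topological order. If $\zeta_u=c_u-c'_u$ for all $u\in\dmn j$, then $q\zeta_j=s_j-s'_j$. Thus $y_j=y'_j$ exactly when $\zeta_j\in\Z$, and in that case $\zeta_j=c_j-c'_j$. This proves the second claim.

The relation vectors $r_j=qe_j-\sum_{l\in\dpl j}e_l\in\Z^R$ form a triangular matrix with diagonal $q$, so $|\Gamma|=q^m$. Equation (\ref{eq:zeta}) says that $\sum_iz_i\sum_{j\in\dpl i}e_j=\sum_j\zeta_jr_j$. The $r_j$ are linearly independent, which gives the last claim.
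\end{proof}

We identify the characters of $\Gamma$ with the vectors $\theta\in(\reals/\Z)^R$ satisfying
\begin{equation}\label{eq:char}
q\theta_j=\sum_{l\in\dpl j}\theta_l\qquad(j\in R).
\end{equation}
We write $\|\cdot\|$ for the distance to the nearest integer. For a prime $\ell$, we write $\nu_\ell(z)$ for the exponent of $\ell$ in $z$, with $\nu_\ell(0)=\infty$.

\subsection{Strands}

Let $d$ be the least integer with $(1+1/q)^{d-1}\ge2q$. For $q=2$ it is $5$.

\begin{definition}
A \emph{strand} of length $k$ is a graph on registers $0,\dots,k-1$. It contains all the \emph{band edges} $j\to l$ with $j<l\le j+d$. In addition, each register $j$ may have one \emph{tap}, which is an edge to some $l>j+d$.
\end{definition}

The group and the characters \emph{of a strand} are defined using its own edges only. The \emph{level} $t(\theta)$ of such a character is the least $t\ge0$ with $\theta_j=0$ for all $j\ge t$.

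\begin{lemma}\label{le:cyclic}
The group of a strand is cyclic, and $g_j=q^ju_jg_0$ with $u_j$ coprime to $q$. There are $q^t$ characters of level at most $t$, for $0\le t\le k$. If $\theta$ has level $t$ and $j<t$, then $\|\theta_j\|\ge q^{j-t}$.
\end{lemma}
\begin{proof}
We show by downward induction on $j$ that $g_{j+1}=qu\,g_j$ for some $u$ coprime to $q$. By induction, every $g_l$ with $l>j+1$ is a multiple of $qg_{j+1}$. The relation at $j$ therefore reads $qg_j=(1+qa)g_{j+1}$ with $a\in\Z$, and $1+qa$ is invertible modulo the order $q^k$ of the group.

Hence $g_0$ is a generator, and $\theta$ has level at most $t$ exactly when $q^t\theta_0=0$. If the level is $t>j$, then $q^{t-j}\theta_j=0$. Also $\theta_j\ne0$, because $\theta_{t-1}$ is a multiple of it.
\end{proof}

The next lemma is the core of the construction. It is proved in Section~\ref{sec:one}.

\begin{lemma}\label{le:mixing}
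There is $c_0=c_0(q)>0$ such that, for every $k$, some strand of length $k$ satisfies
\[
\sum_{j}\|\theta_j\|^2\ge c_0\,t(\theta)\quad\mbox{for all its characters }\theta.
\]
\end{lemma}

Outside Section~\ref{sec:one}, all strands are of this kind. Fix an integer $M\ge\max\{2,1/(2c_0)\}$. Register $j$ of a strand is a \emph{port} if $M$ divides $j+1$ and $j<k/2$. A strand has at least $\lfloor k/(2M)\rfloor$ ports. At most $t/M$ ports lie below $t$, and each contributes at most $1/4$ to the sum above. Hence
\begin{equation}\label{eq:mixing}
\sum_{j\ {\rm not\ a\ port}}\|\theta_j\|^2\ge\frac{c_0}{2}\,t(\theta).
\end{equation}

\subsection{Recovery function}

Given a set of candidate inputs and the stored vector $y$, the decoder returns a most probable candidate $x$ with $\F(x)=y$. It can fail only if $X$ is not a candidate, or if $X$ collides with another candidate that is at least as probable. In Section~\ref{sec:multi} the set of candidates is $\T_n$.

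\subsection{Sparse graph ensemble and choice of the parameters}\label{sec:ensemble}

Let $\rho n\le m\le n/\rho$, and divide the registers into $B$ strands with no edges between them. In the \emph{long ensemble}, $B=1$. In the \emph{short ensemble}, all strands have lengths in $[k_n,2k_n)$, where $k_n=\lceil\ln n\ln\ln n\rceil$. Each input independently receives two kinds of edges.

\emph{Port edges.} The input is joined to $D_0$ distinct ports chosen uniformly at random, where $D_0=2\lceil 1+2/\gamma\rceil+4$.

\emph{Spreading edges.} Given a parameter $\alpha\in(0,1)$, a register that has position $j$ in its strand and is not a port gets the weight
\begin{equation}\label{eq:lambda}
\lambda_j=\frac{\Lambda}{n}\Big(1+\frac{\ln n}{j+1}\Big),\qquad \Lambda=\frac{\ln(2q)}{\alpha c_0}.
\end{equation}
For large $n$ each weight is at most $1/4$. We can then partition these registers, across all strands, into classes of total weight at most $1/2$, all but one of which have weight above $1/4$. Independently for each class, the input is joined to at most one register of the class, register $j$ being chosen with probability $\lambda_j$.

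A strand of length $k$ has total weight at most $(\Lambda/n)(k+(1+\ln k)\ln n)$. For large $n$, the sum of all the weights is therefore at most $3\Lambda m/n$ in the short ensemble, and also whenever $B=O(\log n)$. So there are at most $1+12\Lambda/\rho$ classes, and the inputs have bounded out-degree. The registers have out-degree at most $d+1$.

\section{Analysis of one strand}\label{sec:one}

A character can be regarded as a bounded real solution of a linear recursion driven by integers. The band edges make this recursion unstable. We show that, with random taps, a driving sequence with few non-zero terms cannot keep the solution bounded.

\begin{proof}[Proof of Lemma~\ref{le:mixing}]
\emph{The taps.} Put $\eta=1/(4d\log q)$, $n_0=1$ and $n_{s+1}=\lceil(1+\eta)n_s\rceil$. Then
\[
\eta n_s\le n_{s+1}-n_s\le\eta n_s+1,\qquad n_{s+1}\le2n_s .
\]
For $s\ge1$ let $h_s=dn_s+1$. Whenever $h_s<k$, join each register $id$ with $n_{s-1}\le i<n_s$ to $h_s$, independently with probability $1/2$. These edges have length greater than $d$, and no register gets two of them. The result is a strand.

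\emph{Amplification.} Let $w(j,l)$ be the sum, over all directed paths from $j$ to $l$, of $q^{-N}$, where $N$ is the number of vertices of the path. Put $a_j=w(0,j)$, so that $a_0=1/q$. There are $\binom{d-1}{r-1}$ band paths with $r$ edges from $j$ to $j+d$. Therefore, for every choice of the taps and $j+d<k$,
\begin{equation}\label{eq:double}
a_{j+d}\ge q^{-1}(1+1/q)^{d-1}a_j\ge2a_j .
\end{equation}

Represent a character of level $t$ by a real vector $\theta\in(-\frac12,\frac12]^k$, and define its \emph{pattern} $\kappa$ by
\[
\kappa_j=q\theta_j-\sum_{l\in\dpl j}\theta_l .
\]
By (\ref{eq:char}), $\kappa$ is an integer vector. It vanishes for $j\ge t$, and $|\kappa_j|\le q+d$. Solving the recursion gives
\begin{equation}\label{eq:paths}
\theta_j=\sum_lw(j,l)\,\kappa_l .
\end{equation}

\emph{A fixed pattern is unlikely.} Let $t_0$ be a large constant depending on $q$. Fix $t\in[t_0,k]$ and an integer vector $\kappa$. We claim that $\kappa$ is the pattern of a character of level $t$ with probability at most $2^{-c_1t}$, where $c_1=\eta/(5d)$.

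Let $s$ be the largest index with $h_s<t$, and write $h=h_s$. Condition on all taps except those into $h$. Let $\tau_i\in\{0,1\}$ indicate the presence of the tap $id\to h$, and define a real vector $\theta$ by (\ref{eq:paths}). Neither $\theta_h$ nor any $a_j$ with $j<h$ depends on $\tau$. A path uses at most one tap into $h$, so
\begin{equation}\label{eq:affine}
\theta_0=\theta^*+\theta_h\sum_{i=n_{s-1}}^{n_s-1}\tau_i\,a_{id},
\end{equation}
with $\theta^*$ independent of $\tau$.

We have $t-h\le h_{s+1}-h_s\le d(\eta n_s+1)$. By Lemma~\ref{le:cyclic}, the event in question is impossible unless
\[
|\theta_h|\ge q^{-d(\eta n_s+1)}=2^{-n_s/4}q^{-d}.
\]
Assume this inequality. By (\ref{eq:double}), each $a_{id}$ in (\ref{eq:affine}) exceeds the sum of the preceding ones by at least $a_{dn_{s-1}}\ge2^{n_s/2}/q$. Different vectors $\tau$ thus give values of $\theta_0$ that differ by at least $2^{n_s/4}q^{-d-1}$. This is at least $1$ if $t_0$ is large. So at most one $\tau$ gives $\theta_0\in(-\frac12,\frac12]$, and the probability is at most
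\[
2^{-(n_s-n_{s-1})}\le2^{-\eta n_{s-1}}.
\]
The claim follows because $t\le h_{s+1}\le5dn_{s-1}$.

\emph{Union bound.} Let $h_2$ be the binary entropy function. For $\beta\le1/2$, at most $2^{h_2(\beta)t}(2q+2d)^{\beta t}$ possible patterns of level $t$ have at most $\beta t$ non-zero entries. Choose $\beta=\beta(q)>0$ so that this is at most $2^{c_1t/2}$, and enlarge $t_0$ so that $\sum_{t\ge t_0}2^{-c_1t/2}<1$. Then, for some choice of the taps, every character of level $t\ge t_0$ has a pattern with more than $\beta t$ non-zero entries. Fix this choice.

Suppose $\kappa_j\ne0$. The tap of $j$, if there is one, contributes at most $1/2$ to $|\kappa_j|$. Hence $|\theta_l|\ge1/(2q+2d)$ for some $l\in[j,j+d]$. Each $l$ serves at most $d+1$ values of $j$, so for $t\ge t_0$
\[
\sum_l\theta_l^2\ge\frac{\beta t}{4(d+1)(q+d)^2}.
\]
For $1\le t<t_0$, Lemma~\ref{le:cyclic} gives $\theta_{t-1}^2\ge q^{-2}\ge t/(q^2t_0)$.
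\end{proof}

\section{Analysis of the ensemble and proof of Theorems~\ref{thm:main} and~\ref{thm:hash}}\label{sec:multi}

\subsection{Distant inputs}

Call $z\in\Z^n$ \emph{$(\alpha,v)$-heavy} if, for each prime $\ell\mid q$, at least $\alpha n$ of its entries satisfy $\nu_\ell(z_i)\le v$. Here $v\ge0$ is an integer. The following lemma allows edges between strands, which we need in Section~\ref{sec:tails}.

\begin{lemma}\label{le:heavy}
Let the registers form $B\le n$ ordered strands. Fix any set of additional edges, each going from a strand to a later strand or from an input to a port. Add random spreading edges with parameter $\alpha$. For large $n$, every $(\alpha,v)$-heavy vector is invisible with probability at most $3q^{vB-m}$.
\end{lemma}
\begin{proof}
For one class of registers and any $\phi_j\in\reals/\Z$,
\begin{align*}
&\Big|1-\sum_j\lambda_j+\sum_j\lambda_je^{2\pi{\rm i}\phi_j}\Big|\\
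&\quad\le1-2\sum_j\lambda_j+\sum_j\lambda_j\big|1+e^{2\pi{\rm i}\phi_j}\big|\\
&\quad\le\exp\Big(-8\sum_j\lambda_j\|\phi_j\|^2\Big).
\end{align*}
We used $\sum_j\lambda_j\le1/2$, and $\cos\pi\phi\le1-4\phi^2$ for $|\phi|\le1/2$. Expand the indicator of (\ref{eq:invisible}) in characters of $\Gamma$. By independence,
\begin{equation}\label{eq:fourier}
\prob\{z\mbox{ invisible}\}\le q^{-m}\sum_\theta\prod_{b=1}^Be^{-8\En_b(\theta)},
\end{equation}
where $\En_b(\theta)=\sum_i\sum_j\lambda_j\|z_i\theta_j\|^2$, and $j$ runs over the registers of strand $b$ that are not ports.

Fix $\theta$ on the strands after $b$. The solutions of the equations (\ref{eq:char}) for $j$ in strand $b$ form a coset of the character group of that strand. Let $\bar\theta$ minimize $\En_b$ on the coset. For each $\theta$ in the coset,
\[
\En_b(\theta-\bar\theta)\le2\En_b(\theta)+2\En_b(\bar\theta)\le4\En_b(\theta).
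\]
The sum of $e^{-8\En_b}$ over the coset is therefore at most the sum $Z_b$ of $e^{-2\En_b}$ over the characters of the strand. Summing over strands $1,2,\dots,B$ in turn bounds the right side of (\ref{eq:fourier}) by $q^{-m}\prod_bZ_b$.

Let $\theta$ be a character of strand $b$ of level $t>v$. The order of $\theta_{t-1}$ is divisible by some prime $\ell\mid q$. By Lemma~\ref{le:cyclic}, $\theta_{t-1}$ is a multiple of $q^v\theta_{t-1-v}$, so the order of $\theta_{t-1-v}$ is divisible by $\ell^{v+1}$. If $\nu_\ell(z_i)\le v$, the character $z_i\theta$ thus has level $t'\ge t-v$. For such an $i$, (\ref{eq:mixing}) and (\ref{eq:lambda}) give
\[
\sum_j\lambda_j\|z_i\theta_j\|^2\ge\frac\Lambda n\Big(1+\frac{\ln n}{t'}\Big)\frac{c_0t'}2
\ge\frac{\Lambda c_0}{2n}(t-v+\ln n).
\]
There are at least $\alpha n$ such indices, so $2\En_b(\theta)\ge(t-v+\ln n)\ln(2q)$. Counting characters by level,
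\[
Z_b\le q^v+\frac1n\sum_{t>v}q^t(2q)^{v-t}\le q^v\Big(1+\frac1n\Big).
\]
Finally, $(1+1/n)^B\le3$.
\end{proof}

\subsection{Close inputs}

\begin{lemma}\label{le:light}
Consider strands of length at least $2v$, with no edges between them, and let $P$ be their set of ports. Let $\ell\mid q$ be prime, let $1\le N\le|P|$, and let $z_1,\dots,z_N$ be integers with $\nu_\ell(z_a)\le v$. If $J_1,\dots,J_N$ are iid uniform on $P$, then for every $g\in\Gamma$,
\[
\prob\Big\{\sum_{a=1}^Nz_ag_{J_a}=g\Big\}\le2\Big(\frac{4N}{|P|}\Big)^{N/2}.
\]
\end{lemma}
\begin{proof}
Let $f=\nu_\ell(q)$. The group $\Gamma$ is a product of groups $\Z/q^k\Z$, one for each strand. Reduce each factor modulo $\ell^{fk}$. If $J_a$ is position $j$ of strand $b$, then $z_ag_{J_a}$ lies in factor $b$, where by Lemma~\ref{le:cyclic} its valuation is $fj+\nu_\ell(z_a)<fk$. Call the pair $(b,fj+\nu_\ell(z_a))$ the \emph{slot} of term $a$. Given $a$, the slot determines $J_a$.

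Put $r=\lceil N/2\rceil$. Given the earlier terms, a term repeats an earlier slot with probability at most $N/|P|$. So there are $r$ or more repeats with probability at most $2^N(N/|P|)^r$.

If there are fewer repeats, some set $U$ of $r$ terms has distinct slots. Fix $U$ and condition on the other terms. The equation then prescribes the sum over $U$. A sum of terms with distinct slots determines the lexicographically smallest slot: it consists of the first non-zero component and the valuation of that component. If we know the order of the slots, we can thus identify the first term, subtract it, and continue. Hence at most $r!$ choices of $(J_a)_{a\in U}$ have distinct slots and the prescribed sum. A union bound over $U$ gives probability at most $2^Nr!/|P|^r\le2^N(N/|P|)^r$. Add the two bounds and use $r\ge N/2$.
\end{proof}

\begin{lemma}\label{le:distance}
There is $\alpha_0=\alpha_0(q,\gamma,A,\rho)\in(0,1/2)$ with the following property. In either ensemble, and for any fixed $\alpha$, with probability $1-O(n^{-2})$ no two distinct vectors of $\T_n$ at Hamming distance at most $2\alpha_0n$ collide.
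\end{lemma}
\begin{proof}
The constants $C_i$ in this proof depend only on $q,\gamma,A,\rho$. Let $z$ be a difference of two vectors of $\T_n$, with $w\ge1$ non-zero entries. Then $\sum_i|z_i|^\gamma\le2An$. By the arithmetic-geometric mean inequality, the product of $z_i^2$ over the support is at most $(2An/w)^{2w/\gamma}$. Since $\sum_{a\in\Z\setminus\{0\}}a^{-2}<4$, the number of such $z$ is at most
\[
\binom nw4^w\Big(\frac{2An}w\Big)^{2w/\gamma}\le\Big(\frac{C_1n}w\Big)^{(1+2/\gamma)w}.
\]
The non-zero entries have valuations $O(\log n)$, which is less than $k_n/2$ for large $n$. Also $|P|\ge m/(4M)$.

The port edges are distributed as $D_0$ iid uniform choices per input, conditioned on no input choosing a port twice. This event has probability at least $(1-D_0^2/|P|)^n$, which is bounded away from $0$. Condition on the spreading edges and apply Lemma~\ref{le:light} with $N=D_0w$. For $w\le2\alpha_0n$ and $\alpha_0$ small, we get
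\[
\prob\{z\mbox{ invisible}\}\le C_2(C_3w/n)^{D_0w/2}.
\]
As $D_0/2\ge3+2/\gamma$, the union bound is at most $C_2\sum_{1\le w\le2\alpha_0n}(C_4w/n)^{2w}$. If $\alpha_0\le1/(4C_4)$, the term with index $w$ is at most $(C_4w/n)^24^{1-w}$, and the sum is $O(n^{-2})$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:hash}]
Fix any $\alpha\in(0,\alpha_0]$, and an integer $v\ge0$ with $2A\,2^{-\gamma(v+1)}\le\alpha$. Let $x,x'\in\T_n$ be at distance more than $2\alpha_0n$. At most $\alpha n$ entries of $z=x-x'$ have $|z_i|\ge2^{v+1}$. So at least $\alpha n$ entries have $0<|z_i|<2^{v+1}$, and $z$ is $(\alpha,v)$-heavy.

Take the long ensemble, conditioned on the event in Lemma~\ref{le:distance}. This event has probability at least $1/2$ for large $n$. Close pairs now never collide. By Lemma~\ref{le:heavy}, distant pairs collide with probability at most $6q^{v-m}$.
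\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $H=H(p)$. If $H=0$, no registers are needed, so assume $H>0$. Choose $\gamma$ so that $X_1^\gamma$ has finite variance, and put $A=1+\E X_1^\gamma$. Chebyshev's inequality gives $\prob\{X\notin\T_n\}=O(1/n)$. We shall have $m/n\to H/\log q$, so $\rho$ and the degree bound depend only on $p$ and $q$.

Let $\imath(x)=\sum_i\log(1/p(x_i))$. The summands of $\imath(X)$ have a finite third moment (Lemma~\ref{le:moment}). If $V>0$, the Berry--Esseen theorem gives, uniformly in $s$,
\begin{equation}\label{eq:BE}
\prob\{\imath(X)>s\}=Q\Big(\frac{s-nH}{\sqrt{nV}}\Big)+O(n^{-1/2}).
\end{equation}
In particular, $\imath(X)$ falls in any given interval of length one with probability $O(n^{-1/2})$. Put $\sigma_n=\sqrt n$ if $V>0$, and $\sigma_n=1$ if $V=0$. Then
\begin{equation}\label{eq:count}
\#\{x':\ \imath(x')\le s\}=O(2^s/\sigma_n).
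\end{equation}
For $V=0$ this is immediate. For $V>0$, the left side is at most $\sum_{a\ge0}2^{s-a}\,\prob\{s-a-1<\imath(X)\le s-a\}$.

By Theorem~\ref{thm:hash} and (\ref{eq:count}), the error probability averaged over the braid is at most
\begin{equation}\label{eq:rcu}
O(1/n)+\E\min\big\{1,\,2^{\imath(X)-\tau}\big\},\qquad 2^\tau=\frac{\sigma_nq^m}{C_5},
\end{equation}
where $C_5=C_5(p,q)$. Some braid does at least as well as the average.

(a) Take $m=\lceil(nH+n^{2/3})/\log q\rceil$. By Chebyshev's inequality, (\ref{eq:rcu}) tends to $0$.

(b) If $V=0$, then $p$ is uniform on a finite set, $\imath(X)=nH$, and $b^*(n,\ve)\ge nH+\log(1-\ve)$. The claim follows from (\ref{eq:rcu}).

Let $V>0$ and $\tau_0=nH+\sqrt{nV}Q^{-1}(\ve)$. Splitting the range $\imath(X)\le\tau$ into unit intervals bounds (\ref{eq:rcu}) by $\prob\{\imath(X)>\tau\}+O(n^{-1/2})$. By (\ref{eq:BE}), this is at most $\ve$ for large $n$, provided $\tau-\tau_0$ exceeds a suitable constant. So $m\log q=\tau_0-\frac12\log n+O(1)$ suffices.

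We recall the matching converse. By (\ref{eq:BE}), there is a constant $L$ such that, for large $n$,
\begin{gather*}
\prob\{\imath(X)\le\tau_0-L\}<1-\ve,\\
\prob\{\tau_0-2L<\imath(X)\le\tau_0-L\}\ge n^{-1/2}.
\end{gather*}
The set $\{\imath\le\tau_0-L\}$ consists of the most probable vectors. By the first inequality it has at most $2^{b^*(n,\ve)}$ elements. By the second it has at least $2^{\tau_0-2L}/\sqrt n$. This proves (b) and (\ref{eq:third}).

(c) Let $b>0$ be such that every residue class modulo every prime factor of $q$ has probability at most $1-b$. Use the short ensemble with $\alpha=\min\{\alpha_0,b/2\}$, conditioned on the event in Lemma~\ref{le:distance}. Each input reaches at most $2Dk_n$ registers. It is enough to prove (\ref{eq:rcu}) for this ensemble.

Fix $x\in\T_n$ and consider the vectors $x'\in\T_n\setminus\{x\}$ with $\imath(x')\le\imath(x)$. If $x-x'$ is $(\alpha,0)$-heavy, Lemma~\ref{le:heavy} bounds the collision probability by $6q^{-m}$, and we count these vectors by (\ref{eq:count}).

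The number of remaining vectors is at most
\[
2^{\imath(x)}\,\prob\{x-X\mbox{ is not $(\alpha,0)$-heavy}\}\le2^{\imath(x)}q\,e^{-b^2n/2},
\]
by Hoeffding's inequality applied to each prime factor of $q$. Each of them is either close to $x$, and does not collide with it, or gives an $(\alpha,v)$-heavy difference, with the constant $v$ from the previous proof. In the second case the collision probability is at most $6q^{vB-m}$. Since $B\le m/k_n=o(n)$, these vectors contribute at most $2^{\imath(x)}q^{-m}/\sigma_n$ in total for large $n$. Thus (\ref{eq:rcu}) holds.
\end{proof}

\section{Arbitrary tails and proof of Theorem~\ref{thm:all}}\label{sec:tails}

It is clear that (iii) implies (i). Assume (i), so that $m\le Cn$ for some integer $C$. By Lemma~\ref{le:collision}, $\F(x)$ depends only on $x\bmod q^{Cn}$. The probability of correct decoding is then at most $(1-\psi(Cn))^n$, so $n\psi(Cn)\to0$. As $\psi$ is non-increasing, $t\psi(t)\to0$. The probability of correct decoding is also at most $\prob\{\imath(X)\le m\log q+n\}+2^{-n}$, which would tend to $0$ if $H(p)$ were infinite. This proves (ii).

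From now on assume (ii), with $H=H(p)>0$; the case $H=0$ is trivial. There may now be too many close pairs for Lemma~\ref{le:distance}. We therefore add edges between strands that spread any relevant difference over linearly many nodes.

\subsection{The architecture}

Choose $\delta_n\to0$ with $\delta_n\ge n^{-1/2}$ and $\prob\{\imath(X)>n(H+\delta_n)\}\to0$. Set
\[
m=\lceil n(H+2\delta_n)/\log q\rceil,\quad N_l=\lceil2^{-l}m/(16M)\rceil .
\]
Let $\Delta=4(d+2)$, and let $L=O(\log n)$ be the largest $l$ with $N_l\ge\Delta$. Then $N_L<2\Delta$ and $N_{l-1}\le2N_l$. The strands, in order, are
\[
U_1,\dots,U_L,\ V_L,\dots,V_1,\ Z .
\]
Both $U_l$ and $V_l$ have length $2MN_l$, and hence $N_l$ ports. Together these strands use at most $m/2$ registers, and $Z$ takes the rest. Put $U_0=I$ and
\[
W_l=U_l\cup\dots\cup U_L\cup V_L\cup\dots\cup V_{l+1}.
\]
The sizes of $U_{l-1}$ and $W_l$ are at most $R_0N_l$, for a constant $R_0=R_0(q,H)$.

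A \emph{unique neighbor} of a set $T$ is a vertex adjacent to exactly one element of $T$. We use the following standard expanders \cite{SS}; a proof is in Section~\ref{sec:aux}.

\begin{lemma}\label{le:expander}
Given $\Delta\ge8$ and $R_0\ge1$, there is $\sigma\in(0,1/(2\Delta))$ with the following property. For any $N\ge\Delta$ right vertices and at most $R_0N$ left vertices, there is a simple bipartite graph of left degree $\Delta$ in which every left set $T$ with $|T|\le\sigma N$ has at least $\Delta|T|/2$ unique neighbors.
\end{lemma}

The edges outside the strands are of three kinds.
\begin{enumerate}
\item For $1\le l\le L$, an expander from $U_{l-1}$ to the ports of $U_l$, and one from $W_l$ to the ports of $V_l$.
\item From each node outside $Z$, inputs included, one edge to an independent uniform port of $Z$.
\item Spreading edges, with a constant parameter $\alpha$ chosen below.
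\end{enumerate}
The graph is acyclic and has no parallel edges. It has $O(n)$ edges, because $\sum_lN_l=O(n)$.

\begin{lemma}\label{le:spread}
Let $\mu=\sigma H/(96M\log q)$, and let $\bar v_n=o(n)$ be integers. For large $n$ the following holds. If $\nu_\ell(z_i)\le\bar v_n$ for some $i$ and some prime $\ell\mid q$, then $z$ is invisible with probability at most $2^{1-3\mu n}$.
\end{lemma}
\begin{proof}
Condition on all edges except those of the second kind. This fixes $\zeta_u$ for $u\notin Z$, and we may assume that these numbers are integers. Let
\[
\Omega=\{u\notin Z:\ \nu_\ell(\zeta_u)\le\bar v_n\}.
\]
By (\ref{eq:zeta}), a register outside $Z$ with exactly one parent in $\Omega$ belongs to $\Omega$.

Consider one of the expanders, ending at a strand $Y$ with $N_l$ ports. Let $T$ be the part of $\Omega$ on its left side. The parents of a port of $Y$ lie on this left side or in $Y$. Hence every unique neighbor of $T$ either is in $\Omega\cap Y$ or is a child of a register in $\Omega\cap Y$. A register has at most $d+1$ children in its own strand. So, if $|T|\le\sigma N_l$,
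\begin{equation}\label{eq:grow}
|\Omega\cap Y|\ge\frac{\Delta|T|}{2(d+2)}=2|T|.
\end{equation}

We claim that $|\Omega|>\sigma N_1$. The set $\Omega\cap U_0$ is non-empty, and $\sigma N_L<1$. By (\ref{eq:grow}), there is an $l\in\{0,\dots,L-1\}$ with $|\Omega\cap U_l|>\sigma N_{l+1}$. If $l=0$ we are done. Otherwise $|\Omega\cap W_l|>\sigma N_l/2$. This implies
\[
|\Omega\cap(W_l\cup V_l)|>\sigma N_l ,
\]
since either $\Omega\cap W_l$ is already that large or (\ref{eq:grow}) applies. If $l>1$, then $W_l\cup V_l\subseteq W_{l-1}$ gives $|\Omega\cap W_{l-1}|>\sigma N_{l-1}/2$. Repeating the step down to $l=1$ proves the claim.

Select $N=\lceil\sigma m/(32M)\rceil\ge3\mu n$ nodes of $\Omega$, and condition on the remaining edges of the second kind. Regard the nodes outside $Z$ as the inputs of a braid with the single strand $Z$, carrying the values $\zeta_u$. By Lemma~\ref{le:collision}, invisibility prescribes the value, in the group of $Z$, of the sum of $\zeta_ug_{J_u}$ over the selected nodes. Here $J_u$ is the port chosen by $u$. For large $n$, the strand $Z$ has length at least $2\bar v_n$ and at least $m/(8M)\ge16N$ ports. Lemma~\ref{le:light} bounds the probability by $2^{1-N}$.
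\end{proof}

\subsection{Reliability}

By (ii), there are integers $v_n=o(n)$ with $n\psi(v_n)\to0$. Let ${\cal A}_n$ contain one most probable integer from each residue class modulo $q^{v_n}$. Then $X\in{\cal A}_n^n$ with probability $(1-\psi(v_n))^n\to1$. A non-zero difference of two vectors in ${\cal A}_n^n$ has an entry not divisible by $q^{v_n}$. It therefore satisfies the hypothesis of Lemma~\ref{le:spread}, with $\bar v_n=\lfloor v_n\log q\rfloor$.

The constant $\mu$ does not depend on $\alpha$. Since $H<\infty$, we can choose, in this order, constants $L_0>0$, $\alpha\in(0,1/4)$ and $v\in\naturals$ with
\begin{gather*}
\E\big(\log(1/p(X_1))-L_0\big)_+<\mu/2,\\
2\alpha L_0+h_2(2\alpha)\le\mu,\qquad\prob\{X_1\ge2^{v+1}\}<\alpha/4 .
\end{gather*}
The candidates are the vectors $x\in{\cal A}_n^n$ that have at most $\alpha n/2$ entries of size $2^{v+1}$ or more, and satisfy
\[
\imath(x)\le n(H+\delta_n),\quad\sum_i\Big(\log\frac1{p(x_i)}-L_0\Big)_+\le\mu n .
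\]
By the law of large numbers, $X$ is a candidate with probability tending to $1$.

Fix a candidate $x$, and consider first the other candidates $x'$ within distance $2\alpha n$. There are at most $2^{h_2(2\alpha)n}$ choices for the set of positions where they differ from $x$. The restriction of $x'$ to this set has probability at least $2^{-(\mu+2\alpha L_0)n}$. So there are at most $2^{2\mu n}$ such $x'$. By Lemma~\ref{le:spread}, the probability that one of them collides with $x$ is at most $2^{1-\mu n}$.

For any more distant candidate $x'$, at least $\alpha n$ entries of $x-x'$ are non-zero and smaller than $2^{v+1}$ in absolute value. Thus $x-x'$ is $(\alpha,v)$-heavy. There are at most $2^{n(H+\delta_n)}$ candidates. By Lemma~\ref{le:heavy} with $B=2L+1$, the probability that a distant one collides with $x$ is at most
\[
3q^{v(2L+1)}2^{-n\delta_n}\le n^{O(1)}2^{-\sqrt n}.
\]
The average error probability therefore tends to $0$. Choosing for each $n$ a braid that does at least as well as the average proves (iii). \hfill$\square$

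\section{Some auxiliary results}\label{sec:aux}

\begin{lemma}\label{le:moment}
If $p$ has at most power-law tails, then $\E|\log p(X_1)|^3<\infty$.
\end{lemma}
\begin{proof}
If $p(x)\ge(1+x)^{-2}$, then $|\log p(x)|\le2\log(1+x)$, and $\log(1+X_1)$ has finite moments of all orders. For the other $x$, we have $p(x)|\log p(x)|^3=O(p(x)^{2/3})=O((1+x)^{-4/3})$, which is summable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:expander}]
Split the right side into $\Delta$ parts of size at least $N/(2\Delta)$. Join each left vertex to one independent uniform vertex in each part. Expose the edges of a set $T$ of size $s\le\sigma N$ one at a time. An edge hits a previously hit vertex with conditional probability at most $2\Delta s/N\le1$. If this happens fewer than $\Delta s/4$ times, $T$ has at least $\Delta s/2$ unique neighbors. The probability that some set of size $s$ fails is thus at most
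\[
\Big(\frac{eR_0N}s\Big)^s2^{\Delta s}\Big(\frac{2\Delta s}N\Big)^{\Delta s/4}\le(C\sigma)^s,
\]
where $C=C(\Delta,R_0)$ and we used $\Delta/4\ge2$. For small $\sigma$, the sum over $s\ge1$ is less than $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:gallager}]
At least $\beta n/2$ of the given registers have in-degree at most $2D/\beta$. The content $Y_j$ of such a register satisfies $|\E e^{2\pi{\rm i}Y_j/q}|\ge b^{2D/\beta}$. Its law is therefore at $L^1$ distance at least $b^{2D/\beta}$ from the uniform law. Pinsker's inequality gives $H(Y_j)\le\log q-\frac12b^{4D/\beta}$, whence
\[
H(\F(X))\le m\log q-\frac{\beta n}4\,b^{4D/\beta}.
\]
For any $\delta>0$, with probability $1-o(1)$ the input is decoded correctly and $\imath(X)\ge n(H(p)-\delta)$. Conditioning on this event shows that $H(\F(X))\ge n(H(p)-\delta)-o(n)$. Divide by $n$, let $n\to\infty$, and then let $\delta\to0$.
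\end{proof}

\end{document}
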